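# WHICH CURVES ARE PROJECTIONS OF SMOOTHING PATHS OF $P_0$ MATRIX LINEAR COMPLEMENTARITY PROBLEMS?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Big-Γ smoothing method of Chen and Ye is built on a trajectory $t(\varepsilon)$ that passes through the vector of ones at $\varepsilon=1$. We determine which functions occur as coordinates of this trajectory when the matrix ranges over the real $P_0$ matrices of all orders. They are exactly the positive analytic functions $f$ with $f(1)=1$, defined on finitely many relatively open subintervals of $(0,1]$, that satisfy a polynomial equation $p(f(\varepsilon),\varepsilon)=0$ in which $p(\cdot,\varepsilon)$ has only real zeros for all but finitely many real $\varepsilon$. Any finite list of such functions on a common domain is realized, with exactly that domain in $(0,1]$, by the central path of a solvable and strictly feasible problem.

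We also determine how large Γ must be for the Big-Γ paths to reach a solution. Among problems of order $n$ with a convergent trajectory, whose entries and common denominator are bounded by $2^n$, the largest threshold is $2^{2^{n+O(\log n)}}$. Finally, a trajectory has at most $2^n$ pieces, and it can have $2^{n-3}+1$ pieces even when the solution is unique.

**Key words.** linear complementarity problem, $P_0$ matrix, smoothing path, central path, real-rooted polynomial.

**AMS subject classifications.** 90C33, 65H10, 14P10.

## 1. Introduction.

Given $M\in R^{n\times n}$ and $q\in R^n$, the linear complementarity problem LCP$(M,q)$ asks for $t,s\ge 0$ with $s=Mt+q$ and $t^Ts=0$. Throughout, $M$ is a $P_0$ matrix, that is, its principal minors are nonnegative. Let $e$ be the vector of ones and put $r=e-Me-q$. We study the system

$$s=Mt+q+\varepsilon r,\qquad t_is_i=\varepsilon^2\quad(i=1,\dots,n),\qquad t,s>0. \tag{1.1}$$

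Let $E(M,q)$ be the set of $\varepsilon\in(0,1]$ for which (1.1) has a solution. That solution is unique, and we call $(t(\varepsilon),s(\varepsilon))$ the *trajectory*. It satisfies $t(1)=s(1)=e$. The two smooth paths in the Big-Γ method of Chen and Ye [3] are lifts of this trajectory. When $r=0$, it is the ordinary central path with barrier parameter $\varepsilon^2$.

Earlier work gives conditions under which such paths behave well. Kojima, Megiddo and Noma [9] established trajectories for $P_0$ functions under feasibility and boundedness conditions. Chen and Ye [3] showed that, for large Γ, their paths exist near $\varepsilon=0$ and converge if the solution set is nonempty and bounded, or if a block triangular hypothesis holds. They also showed by example that a central path can be very short or absent. A bounded solution set is again the hypothesis under which Huang, Qi and Sun [8] obtain bounded iterates for general $P_0$ matrices. For sufficient matrices, Stoer and Wechs [14] proved analyticity of infeasible interior point paths in the square root of the barrier parameter.

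A second line of work treats the central path as an algebraic curve. De Loera, Sturmfels and Vinzant [4] computed its degree and defining ideal in linear programming, and proved that planar central curves are hyperbolic. Hoşten, Shankar and Torres [7] studied the degree in quadratic and semidefinite programming. Allamigeon, Benchimol, Gaubert and Joswig [1] constructed linear programs whose central paths have exponential total curvature.

We ask the inverse question: *which curves occur?* To our knowledge it has not been considered for complementarity problems. For the $P_0$ class it has an exact answer.

**Definition 1.1.** A real polynomial $p(\lambda,\varepsilon)$ is *real-rooted* if, for all but finitely many real $\varepsilon$, it does not vanish at any nonreal $\lambda$. A *domain* is a finite union of intervals that are relatively open in $[0,1]$. A function $f$ on a domain is *totally real* if it is real analytic and $p(f(\varepsilon),\varepsilon)\equiv0$ for some real-rooted $p$.

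Our main result, Theorem 3.6, says that $f_1,\dots,f_m$ are coordinates of a trajectory exactly when they are positive and totally real on a domain in $(0,1]$, and equal 1 at $\varepsilon=1$. The domain can be prescribed as well. The realizing problem has real data and, in general, many more than $m$ variables. It can be chosen solvable, though its solution set may be unbounded.

**Example 1.1.** The function $\sqrt{(1+\varepsilon^4)/2}$ is a coordinate of a trajectory. So is the function equal to 2 on $(0,\frac12)$ and to 1 on $(\frac12,1]$. In contrast, no coordinate of any trajectory agrees with $\sqrt{(1+\varepsilon)/2}$ on an interval. Indeed, every polynomial annihilating this function is divisible by $2\lambda^2-1-\varepsilon$, which has nonreal zeros for $\varepsilon<-1$.

The necessity of total reality is the easier half. It comes from the operator determinants of multiparameter spectral theory [2], and it parallels the hyperbolicity found in [4]. Our main contribution is the converse. The closest result in spirit is Salez's theorem [12] that every totally real algebraic integer is an eigenvalue of a tree. His proof, like ours, combines closure under sums and fractional linear maps with interlacing. Symmetric determinantal representations of real-rooted polynomials [5, 6] are also related, but they do not produce complementarity problems and we do not use them.

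Section 2 relates (1.1) to the Big-Γ model and derives the necessary conditions. Section 3 proves that they are sufficient. Section 4 gives upper and lower bounds for Γ and for the number of pieces of the trajectory.

For a positive vector $x$, we write $x^{-1}$ for its componentwise reciprocal. We use the standard fact that $A$ is a $P_0$ matrix if and only if $A+D$ is nonsingular for every positive diagonal matrix $D$. In particular, a block triangular matrix with $P_0$ diagonal blocks is a $P_0$ matrix.

## 2. The trajectory and its algebraic equation.

With $x=t/\varepsilon$, system (1.1) becomes

$$x^{-1}=Mx+q/\varepsilon+r,\qquad x>0. \tag{2.1}$$

The first lemma is standard; compare [9].

**LEMMA 2.1.** *Let $A$ be a $P_0$ matrix. The equation $x^{-1}=Ax+b$ has at most one positive solution. The vectors $b$ for which it has one form an open set, on which $x$ is analytic in $b$.*

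*Consequently $E=E(M,q)$ is open in $(0,1]$ and $t$ is analytic on $E$. Moreover, $e^Tt(\varepsilon)\to\infty$ as $\varepsilon$ tends within $E$ to a point of $(0,1]\setminus E$.*

*Proof.* The difference of two positive solutions $x,x'$ lies in the kernel of $A+\operatorname{diag}(1/(x_ix_i'))$, so it is zero. The Jacobian $A+\operatorname{diag}(x_i^{-2})$ is nonsingular, so the analytic implicit function theorem applies. Finally, a finite cluster point of $t(\varepsilon)$ as $\varepsilon\to\varepsilon_0>0$ would give a solution of (1.1) at $\varepsilon_0$. □

The Big-Γ system $H(z,\varepsilon)=0$ of [3] has unknowns $z=(t,\theta,\alpha,s,\eta,\beta)$. For $\varepsilon>0$ it is equivalent to (1.1) together with $\theta=\eta=\varepsilon$ and

$$\alpha+\beta=\Gamma-e^Tt-\varepsilon,\qquad \alpha=\frac14\int_{-4}^0\max(\alpha-\beta-\varepsilon\mu,0)\,d\mu. \tag{2.2}$$

**LEMMA 2.2.** *For $\varepsilon\in E(M,q)$, the system $H(z,\varepsilon)=0$ has two solutions, one solution, or none, according as $e^Tt(\varepsilon)+4\varepsilon$ is less than, equal to, or greater than Γ.*

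*If $(a,b)$, with $0<a<b<1$, is a component of the set where there are two solutions, then the solutions $(z,\varepsilon)$ with $\varepsilon\in[a,b]$ form a closed loop.*

*Proof.* Put $w=\alpha-\beta$. The second equation of (2.2) reads

$$\alpha+\beta=\begin{cases}-w,& w\le-4\varepsilon,\\ 3\varepsilon+(w+2\varepsilon)^2/(4\varepsilon),&-4\varepsilon\le w\le0,\\ w+4\varepsilon,&w\ge0.\end{cases}$$

The right side decreases strictly from $+\infty$ to $3\varepsilon$ and then increases strictly to $+\infty$. This gives the count.

On $(a,b)$ the function $e^Tt$ is bounded, so $a,b\in E(M,q)$ by Lemma 2.1. Hence $e^Tt+4\varepsilon=\Gamma$ at both endpoints, and the two continuous arcs of solutions join there. □

The equations $t_is_i=\varepsilon^2$ say that $n$ symmetric $2\times2$ matrices, each affine in $t$, are singular. The next proof writes out the operator determinants [2] of this multiparameter eigenvalue problem.

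**LEMMA 2.3.** *For every $c\in R^n$ there is a real-rooted polynomial $p$, of total degree at most $2^n$, such that $p(c^Tt(\varepsilon),\varepsilon)=0$ on $E(M,q)$.*

*Proof.* For $S\subseteq\{1,\dots,n\}$, let $B_S$ be the matrix whose $i$th row is that of $M$ if $i\in S$, and that of the identity otherwise. Let $\omega_{S,i}$ be the determinant of $B_S$ with its $i$th row replaced by $c^T$. Then $\det B_S=\det M_{SS}$ and $\omega_{S,i}=\omega_{S\triangle\{i\},i}$. By Cramer's rule, a solution of (1.1) satisfies

$$(\det M_{SS})\,c^Tt=\sum_{i\in S}\omega_{S,i}(s_i-q_i-\varepsilon r_i)+\sum_{i\notin S}\omega_{S,i}t_i. \tag{2.3}$$

Put $v_S=\prod_{i\in S}(t_i/\varepsilon)$. Then $s_iv_S=\varepsilon v_{S\setminus\{i\}}$ for $i\in S$, and $t_iv_S=\varepsilon v_{S\cup\{i\}}$ for $i\notin S$. Multiplying (2.3) by $v_S$ gives

$$\big((c^Tt)\,C-G(\varepsilon)\big)v=0.$$

Here $C$ and $G$ have order $2^n$, and their only possibly nonzero entries are

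$$C_{S,S}=\det M_{SS},\qquad G_{S,S}=-\sum_{i\in S}\omega_{S,i}(q_i+\varepsilon r_i),\qquad G_{S,S\triangle\{i\}}=\varepsilon\,\omega_{S,i}. \tag{2.4}$$

Both matrices are symmetric, and $C$ is positive semidefinite. Also $Cv\ne0$, since $C_{\emptyset,\emptyset}=v_\emptyset=1$.

Let $J$ index a column basis of the stacked matrix $\binom{C}{G}$ over the field $R(\varepsilon)$, and set

$$p(\lambda,\varepsilon)=\det(\lambda C-G(\varepsilon))_{JJ}. \tag{2.5}$$

For all but finitely many real $\varepsilon$, the set $J$ is still a column basis after evaluation. Fix such an $\varepsilon$. Then $\mathbb C^{2^n}=\mathbb C^J\oplus Z$, where $Z=\ker C\cap\ker G$. By symmetry, $z^T(\lambda C-G)=0$ for $z\in Z$. Hence, for $u\in\mathbb C^J$, the equation $(\lambda C-G)_{JJ}u=0$ is equivalent to $(\lambda C-G)u=0$.

If this equation holds with $\lambda$ nonreal, then $\lambda u^*Cu=u^*Gu$ forces $u^*Cu=0$. Thus $Cu=Gu=0$, and $u\in\mathbb C^J\cap Z=\{0\}$. So $p$ is real-rooted.

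If also $\varepsilon\in E(M,q)$, then $v\notin Z$, so the component of $v$ in $\mathbb C^J$ is a nonzero null vector at $\lambda=c^Tt$. Therefore $p(c^Tt,\varepsilon)=0$. The finitely many excluded values of $\varepsilon$ follow by continuity. □

**COROLLARY 2.4.** *The set $E(M,q)$ is a domain with at most $2^n$ components, and each $t_i$ is totally real on it.*

*Proof.* Take $c=e$. If $a>0$ is the left endpoint of a component, then $e^Tt\to\infty$ at $a$. So the leading coefficient of $p$ in $\lambda$ vanishes at $a$. This coefficient is a nonzero polynomial of degree at most $2^n-1$, and at most one component has left endpoint 0. For the second assertion, let $c$ be a unit vector. □

We shall use Rellich's theorem [11], in the form stated in [10, Theorem 3.4]. If a monic polynomial in $\lambda$ has coefficients that are real analytic on an open interval, and has only real zeros at every point of that interval, then it is a product of factors $\lambda-g_j(\varepsilon)$ with each $g_j$ real analytic there.

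**LEMMA 2.5.** *Let $f$ be totally real on an interval. There are distinct real meromorphic functions $\phi_1,\dots,\phi_d$ on $R$, with finitely many poles, whose elementary symmetric functions are rational and such that $\phi_1=f$ on that interval.*

*Proof.* Factors of real-rooted polynomials are real-rooted. So $f$ is annihilated by a real-rooted $p$ without repeated factors. Let $d$ be its degree in $\lambda$ and $a(\varepsilon)$ its leading coefficient. The monic polynomial $a^{d-1}p(\lambda/a,\varepsilon)$ has only real zeros for all but finitely many real $\varepsilon$, hence for all real $\varepsilon$ by continuity.

Write it as $\prod_j(\lambda-g_j)$ by Rellich's theorem, and put $\phi_j=g_j/a$. These functions are distinct because $p$ has no repeated factor. The product of the analytic functions $af-g_j$ vanishes on the interval, so one of them vanishes identically. □

## 3. Realization of totally real curves.

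Let $U$ be a domain. A *system on $U$* is an equation

$$x^{-1}=Ax+b+\varepsilon b', \tag{3.1}$$

where $A$ is a constant $P_0$ matrix of any order and $b,b'$ are constant vectors, that has a positive solution $x(\varepsilon)$ for every $\varepsilon\in U$. By Lemma 2.1 this solution is unique and analytic. An *output* of the system is a function $c_0+c_1\varepsilon+c^Tx(\varepsilon)$ with constant coefficients.

Let $V(U)$ be the set of all outputs of systems on $U$. Direct sums of systems show that $V(U)$ is a vector space. It contains $1$, $\varepsilon$, and the restriction of every element of $V([0,1])$. We shall prove that it contains all totally real functions.

**LEMMA 3.1.** *Suppose that $x(\varepsilon)>0$ satisfies $x^{-1}=Ax+g(\varepsilon)$ on $U$, where $A$ is a $P_0$ matrix and every $g_i$ lies in $V(U)$. Then every $x_i$ lies in $V(U)$.*

*Proof.* Take one system having all the $g_i$ as outputs, and append the equations for $x$. The combined matrix is block triangular with $P_0$ diagonal blocks. □

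**LEMMA 3.2.** *The space $V(U)$ is a ring. If $a\in V(U)$, then $\sqrt{a^2+4}\in V(U)$. If in addition $a$ has no zero in $U$, then $1/a$ and $|a|$ lie in $V(U)$.*

*Proof.* Lemma 3.1 with $A=(0)$ shows that reciprocals of positive elements lie in $V(U)$. With $A=(1)$, it shows that $V(U)$ contains $x=(\sqrt{a^2+4}-a)/2$, the positive solution of $x^{-1}=x+a$.

For positive $y\in V(U)$, Hua's identity

$$y^2=\Big(\frac1y-\frac1{1+y}\Big)^{-1}-y$$

gives $y^2\in V(U)$. Hence $a^2=x^{-2}+x^2-2\in V(U)$ for every $a\in V(U)$, and polarization gives products. If $a$ has no zero, use

$$\frac1a=a\cdot\frac1{a^2},\qquad |a|=\frac{1+a^2}{\sqrt{(a-1/a)^2+4}}.\qquad\square$$

In particular, $V(U)$ contains every rational function without poles in $U$.

**LEMMA 3.3.** *Let $\gamma$ be a real rational function that is nonnegative wherever it is defined on $R$, and is finite and positive on $[0,1]$. Then $\sqrt\gamma\in V([0,1])$.*

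*Proof.* Write $\gamma=\gamma_1/\gamma_2$ in lowest terms. The nonnegative polynomial $\gamma_1\gamma_2$ equals $|g|^2$ on $R$ for some complex polynomial $g$, and $g$ has no zero in $[0,1]$. Since $\sqrt\gamma=|g|/|\gamma_2|$, it suffices to treat $|g|$.

The function $\bar g$ has a continuous square root on $[0,1]$. Approximate this root uniformly by a complex polynomial $h$. For a close enough approximation, $gh^2=a+ib$ with real polynomials $a,b$ and with $a>0$ on $[0,1]$. The function $|h|^2$ is a real polynomial, positive on $[0,1]$. By Lemma 3.2,

$$|g|=\frac{a\sqrt{(2b/a)^2+4}}{2|h|^2}\in V([0,1]).\qquad\square$$

The systems used so far are triangular. To obtain roots of higher degree we need a block that is not triangular. Its matrix must be constant and $P_0$, although the polynomial varies with $\varepsilon$. We start from the classical continued fraction of a Sturm sequence (compare [13]) and move all its variable coefficients into the term $g(\varepsilon)$ of Lemma 3.1.

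**LEMMA 3.4.** *Let $P$ be monic of degree $d$ in $\lambda$, with coefficients in $R(\varepsilon)$ that have no poles in $[0,1]$. Suppose that $P$ has $d$ distinct real zeros for every $\varepsilon\in[0,1]$, and for all but finitely many other real $\varepsilon$. Then its largest zero $y(\varepsilon)$ lies in $V([0,1])$.*

*Proof.* The case $d=1$ follows from Lemma 3.2, so let $d\ge2$. Recall the following elementary fact. If monic polynomials $F_+$ and $F$ of degrees $k+1$ and $k\ge1$ have strictly interlacing real zeros, then

$$F_+=(\lambda-a)F-\gamma F_-,$$

where $\gamma>0$, and $F_-$ is monic of degree $k-1$ with zeros strictly interlacing those of $F$. It follows by examining the signs of $F_+$ at the zeros of $F$.

Starting from $P_d=P$ and $P_{d-1}=d^{-1}\partial P/\partial\lambda$, we obtain

$$P_{k+1}=(\lambda-a_k)P_k-\gamma_kP_{k-1}\quad(1\le k\le d-1),\qquad P_1=\lambda-a_0,\quad P_0=1.$$

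Each step divides by a monic polynomial and then by the positive number $\gamma_k$. By downward induction, $a_k$ and $\gamma_k$ are therefore rational functions without poles in $[0,1]$. Moreover, $\gamma_k>0$ on $[0,1]$ and at all but finitely many real points. By Lemmas 3.2 and 3.3, the functions $a_k$, $\rho_k=\sqrt{\gamma_k}$ and $1/\rho_k$ lie in $V([0,1])$.

Put $R_k=P_k(y)/P_{k-1}(y)$. Interlacing gives $R_k>0$ for $1\le k<d$, and

$$R_1=y-a_0,\qquad R_{k+1}=y-a_k-\rho_k^2/R_k,\qquad R_d=0. \tag{3.2}$$

For $1\le k\le d-1$ define the positive functions

$$u_k=\frac1{R_k+\rho_k},\qquad w_k=\rho_k+\frac{\rho_k^2}{R_k},$$

and set $w_0=\rho_0=0$. The equation $R_d=0$ becomes

$$y=w_{d-1}+a_{d-1}-\rho_{d-1}. \tag{3.3}$$

From (3.2) and (3.3),

$$\begin{aligned}u_k^{-1}&=w_{d-1}-w_{k-1}+\big(a_{d-1}-\rho_{d-1}-a_{k-1}+\rho_{k-1}+\rho_k\big),\\ w_k^{-1}&=-u_k+1/\rho_k.\end{aligned} \tag{3.4}$$

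This has the form $x^{-1}=Ax+g$, with $x=(u,w)$, a constant matrix $A$, and all $g_i\in V([0,1])$.

We claim that $A$ is a $P_0$ matrix. Let $D=\operatorname{diag}(\delta,\delta')$ be a positive diagonal matrix, and suppose that $(A+D)(\xi,\zeta)=0$. With $\zeta_0=0$, this says

$$\delta_k\xi_k=\zeta_{k-1}-\zeta_{d-1},\qquad \delta_k'\zeta_k=\xi_k.$$

Hence $\zeta_k=(\zeta_{k-1}-\zeta_{d-1})/(\delta_k\delta_k')$. By induction, $\zeta_k=-\sigma_k\zeta_{d-1}$ with $\sigma_k>0$ for $k\ge1$. Taking $k=d-1$ gives $\zeta_{d-1}=0$, and then $\zeta=\xi=0$. This proves the claim.

Lemma 3.1 now gives $w_{d-1}\in V([0,1])$, and (3.3) finishes the proof. □

A general totally real function need not be the largest zero of its polynomial. It may cross the other zeros, and these may have poles. The next proof removes these difficulties.

**THEOREM 3.5.** *Every totally real function on a domain $U$ lies in $V(U)$.*

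*Proof.* Let $\phi_1,\dots,\phi_d$ be as in Lemma 2.5. We first show that

$$\frac1{1+\phi_1^2},\ \frac{\phi_1}{1+\phi_1^2}\ \in\ V([0,1]), \tag{3.5}$$

where removable singularities are filled in.

Consider the tuples of meromorphic functions

$$h=\big(F(\phi_1,\varepsilon),\dots,F(\phi_d,\varepsilon)\big),$$

where $F(\lambda,\varepsilon)$ is a real rational function whose denominator does not vanish identically on any $\phi_j$. Let $\mathcal O$ consist of those tuples whose entries have no poles in $[0,1]$. It is an algebra of continuous functions on the compact space $[0,1]\times\{1,\dots,d\}$, and it contains the constants and $\varepsilon$.

This algebra also separates $(\varepsilon_0,i)$ from $(\varepsilon_0,j)$ when $i\ne j$. Let the integer $\nu$ be the order of $\phi_i-\phi_j$ at $\varepsilon_0$. Let $T$ be the sum of the terms of degree at most $\nu$ in the Laurent expansion of $\phi_i$ at $\varepsilon_0$. Put

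$$F_0=\frac{\lambda-T(\varepsilon)}{(\varepsilon-\varepsilon_0)^\nu},\qquad F=\frac1{1+F_0^2}.$$

At $\varepsilon_0$, the function $F_0(\phi_i,\varepsilon)$ vanishes, while $F_0(\phi_j,\varepsilon)$ has a finite nonzero value. The entries defined by $F$ are bounded on $R$, so they form an element of $\mathcal O$. This element separates the two points.

By the Stone–Weierstrass theorem, there is $y\in\mathcal O$ with $y_1>y_2>\dots>y_d$ on $[0,1]$. For any such $y$, consider $P=\prod_j(\lambda-y_j)$. Its coefficients are symmetric rational expressions in the $\phi_j$, so they belong to $R(\varepsilon)$, and they have no poles in $[0,1]$. Its discriminant is a nonzero rational function, so its zeros are real and distinct at all but finitely many real $\varepsilon$. Lemma 3.4 gives $y_1\in V([0,1])$.

For an arbitrary $h\in\mathcal O$, the entries of $h+Ly$ are also strictly ordered when the constant $L$ is large. Hence $h_1=(h_1+Ly_1)-Ly_1\in V([0,1])$. Taking $F=1/(1+\lambda^2)$ and $F=\lambda/(1+\lambda^2)$ proves (3.5).

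Now let $f$ be totally real on $U$, and let $U_1,\dots,U_k$ be the components of $U$. By Lemma 2.5 and (3.5), there are $g_j,h_j\in V([0,1])$ with

$$g_j=\frac f{1+f^2},\qquad h_j=\frac1{1+f^2}\qquad\text{on }U_j.$$

Consecutive components are separated by a point $c\notin U$, and $(\varepsilon-c)/|\varepsilon-c|\in V(U)$ by Lemma 3.2. So the indicator function $\chi_j$ of $U_j$ lies in $V(U)$. Finally,

$$f=\frac{\sum_j\chi_jg_j}{\sum_j\chi_jh_j},$$

and the denominator is positive on $U$. □

**THEOREM 3.6.** *Let $E\subseteq(0,1]$ and $f_1,\dots,f_m:E\to R$. The following are equivalent.*

1. *For some $n\ge m$ there are a $P_0$ matrix $M\in R^{n\times n}$ and a vector $q\in R^n$ such that $E(M,q)=E$ and $t_i=f_i$ for $i=1,\dots,m$.*
2. *The set $E$ is a domain containing 1, and each $f_i$ is positive and totally real, with $f_i(1)=1$.*

*When these hold, one can choose $q\ge0$ and $r=0$. The problem is then solvable and strictly feasible, and the trajectory is its central path.*

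*Suppose in addition that $E$ contains an interval $(0,\delta)$ on which all $f_i$ and $\varepsilon^2/f_i$ are bounded. Then one can also arrange that $(t(\varepsilon),s(\varepsilon))$ converges to a solution as $\varepsilon\to0$.*

The last hypothesis is necessary for convergence, because $s_i=\varepsilon^2/f_i$.

*Proof.* Statement 1 implies statement 2 by Corollary 2.4. Assume statement 2.

Under the additional hypothesis, put $U=E\cup\{0\}$. By Lemma 2.5, the bounded functions $f_i$ and $\varepsilon^2/f_i$ extend analytically to 0. Put $\kappa_i=\lim_{\varepsilon\to0}\varepsilon^2/f_i\ge0$. Without the additional hypothesis, put $U=E$ and $\kappa_i=0$. In both cases

$$g_i=\frac{\varepsilon^2/f_i-\kappa_i}{\varepsilon}$$

is analytic on $U$. If a real-rooted $p$ of degree $d$ in $\lambda$ annihilates $f_i$, then the polynomial

$$(\varepsilon\lambda+\kappa_i)^d\,p\Big(\frac{\varepsilon^2}{\varepsilon\lambda+\kappa_i},\varepsilon\Big)$$

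is real-rooted and annihilates $g_i$. By Theorem 3.5, the $g_i$ are outputs of a system on $U$. Append to it new variables $x_1,\dots,x_m$ with the equations

$$x_i^{-1}=g_i+\kappa_i/\varepsilon.$$

On $E$ their solutions are $x_i=f_i/\varepsilon$.

Next we fix the domain. Let $\pi$ be the product of the factors $(\varepsilon-a)(\varepsilon-b)$ over the components of $(0,1]\setminus E$, where $a\le b$ are the endpoints of the component. Then $E=\{\varepsilon\in(0,1]:\pi(\varepsilon)>0\}$, and $\pi>0$ on $U$. Add an independent system on all of $[0,1]$ with output $\pi$, and a variable $x_*$ with $x_*^{-1}=\pi$. By the uniqueness in Lemma 2.1, this part has a positive solution at $\varepsilon\in(0,1]$ exactly when $\varepsilon\in E$.

Finally, add a variable $x_0$ with $x_0^{-1}=1/\varepsilon$. In the other equations, replace every term that is a constant multiple of $\varepsilon$ by the same multiple of $x_0$. The complete set of equations has the form

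$$x^{-1}=Ax+\kappa/\varepsilon+b,\qquad\kappa\ge0.$$

After reordering the variables, $A$ is block triangular with $P_0$ diagonal blocks. For $\varepsilon\in(0,1]$, a positive solution exists exactly when $\varepsilon\in E$.

List $x_1,\dots,x_m$ first, let $D=\operatorname{diag}x(1)$, and put

$$M=DAD,\qquad q=D\kappa,\qquad t=\varepsilon D^{-1}x,\qquad s=\varepsilon Dx^{-1}.$$

Then $M$ is a $P_0$ matrix, $q\ge0$, $t_js_j=\varepsilon^2$, and $s=Mt+q+\varepsilon Db$. At $\varepsilon=1$ we have $t=s=e$, so $Db=e-Me-q=r$. Thus $(t,s)$ is the trajectory and $E(M,q)=E$. Since $x_i(1)=1$ for $1\le i\le m$, we have $t_i=f_i$.

Under the additional hypothesis, $t_1,\dots,t_m$ converge as $\varepsilon\to0$. The other components of $x$ stay bounded, so the other components of $t$ tend to 0. Hence $(t,s)$ converges, and by (1.1) its limit solves LCP$(M,q)$.

To obtain $r=0$, we use the leading block of the Big-Γ model [3] and replace $(M,q)$ by

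$$\begin{pmatrix}M&r\\0&1\end{pmatrix},\qquad\begin{pmatrix}q\\0\end{pmatrix}.$$

This matrix is $P_0$, the new vector $r$ is zero, and the new trajectory is $(t(\varepsilon),\varepsilon)$ on the same domain. □

Polynomials are totally real, so the Weierstrass approximation theorem gives the following consequence.

**COROLLARY 3.7.** *Every continuous curve $f:[0,1]\to R^m$ with $f>0$ and $f(1)=e$ is a uniform limit of coordinate projections of convergent central paths of $P_0$ matrix LCPs.*

## 4. The size of Γ and the number of pieces.

Suppose that the trajectory exists for small $\varepsilon$ and converges, and put

$$\Gamma^*(M,q)=\lim_{\varepsilon\to0}e^Tt(\varepsilon).$$

By Lemma 2.2, this number is a threshold. If $\Gamma>\Gamma^*$, the two Big-Γ paths exist for all small $\varepsilon$ and converge. If $\Gamma<\Gamma^*$, the system $H(z,\varepsilon)=0$ has no solution for any small $\varepsilon$.

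We say that $(M,q)$ has *size at most $K$* if its entries are rational, have absolute value at most $K$, and have a common denominator at most $K$. A bounded solution set is a union of bounded faces of the feasible polyhedron. In that case Cramer's rule gives $\Gamma^*\le n\cdot n!\,K^{2n}$, so a Γ with polynomially many digits suffices. If we assume only that a solution exists, Γ may need exponentially many digits.

**THEOREM 4.1.**

1. *If a $P_0$ matrix LCP of order $n$ and size at most $K$ has a convergent trajectory, then*
$$\log_2\Gamma^*\le n\,2^{n+1}\log_2(3nK).$$
2. *For every $n\ge4$ there is a $P_0$ matrix LCP of order $n$ and size at most $2^n$ such that $t=0$ is a solution, $E(M,q)=(0,1]$, the trajectory converges, and*
$$\log_2\Gamma^*>2^{n-4}-3.$$

*Hence the largest $\Gamma^*$ among problems of order $n$ and size at most $2^n$ is $2^{2^{n+O(\log n)}}$.*

*Proof.* 1. Take $c=e$ in Lemma 2.3, and let $\ell\le K$ be a common denominator. The entries of $\ell^n(\lambda C-G)$ are polynomials with integer coefficients. We have

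$$|\det M_{SS}|\le n!K^n,\qquad|\omega_{S,i}|\le n!K^{n-1},\qquad|r_i|\le(n+2)K.$$

By (2.4), the absolute values of all the coefficients in one row of $\ell^n(\lambda C-G)$ have sum at most

$$n!\,(n^2+4n+1)K^{2n}\le(3nK)^{2n}.$$

By (2.5), the absolute values of the coefficients of the integer polynomial $\ell^{n|J|}p$ therefore have sum at most $N=(3nK)^{n2^{n+1}}$.

Divide this polynomial by the largest power of $\varepsilon$ that divides it, and let $\varepsilon\to0$. Then $\Gamma^*$ is a zero of a nonzero integer polynomial with the same bound on its coefficients. Hence $\Gamma^*\le N$.

2. Write $y=x^{-1}$ and $k=n-2$, and consider

$$\begin{aligned}&y_1=1/\varepsilon,\qquad y_2=3-2x_1,\\ &y_{j+1}=\tfrac12(y_j+x_j)\qquad(2\le j<k),\\ &y_{n-1}=\tfrac12(y_k+x_1),\qquad y_n=x_{n-1}-2x_k+2x_1.\end{aligned}$$

Substituting successively for the $y_j$ on the right gives $y=Mx+q/\varepsilon+b$, with $q=(1,0,\dots,0)^T$. The matrix $M$ is strictly lower triangular, hence $P_0$. Its entries are multiples of $2^{-n}$ with absolute value at most 2. At $\varepsilon=1$ the solution is $x=y=e$. So $b=r$, and the system is (2.1).

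For $\varepsilon\in(0,1]$ we have $x_1=\varepsilon$, $y_j\ge1$ for $2\le j\le k$, $y_{n-1}>0$, and

$$y_n=2\varepsilon\Big(1-\frac1{y_k(y_k+\varepsilon)}\Big)>0.$$

Thus $E(M,q)=(0,1]$, and $t_j=\varepsilon/y_j\to0$ for $j<n$.

The middle recurrence is Heron's iteration for $\sqrt1$, and each step squares the ratio $(y_j-1)/(y_j+1)$. At $\varepsilon=0$ this ratio is $\frac12$ for $j=2$, so it is $\tau=2^{-2^{n-4}}$ for $j=k$. Therefore

$$\Gamma^*=\lim_{\varepsilon\to0}\frac\varepsilon{y_n}=\frac{y_k(0)^2}{2(y_k(0)^2-1)}=\frac{(1+\tau)^2}{8\tau}>2^{2^{n-4}-3}.\qquad\square$$

For $n=15$ this example needs $\Gamma>2^{2045}$, although the inequality $e^Tt\le\Gamma$ admits a solution of the LCP for every $\Gamma\ge0$.

When the solution set is nonempty and bounded, [3, Theorem 2.7] provides two paths near $\varepsilon=0$. The next theorem shows that, even then, the bound of Corollary 2.4 is sharp up to a factor of 8.

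**THEOREM 4.2.** *For every $n\ge3$ there is a $P_0$ matrix LCP of order $n$ with a unique, strictly complementary solution, for which $E(M,q)$ has $2^{n-3}+1$ components. For every $\Gamma\ge4n$, its Big-Γ system has at least $2^{n-3}-1$ disjoint closed loops of solutions with $0<\varepsilon<1$.*

*Proof.* For $y>0$ let

$$g(y)=3y+\frac3{4y}-\frac{11}4=\frac14+\frac3y\Big(y-\frac12\Big)^2.$$

This function maps each of $[\frac14,\frac12]$ and $[\frac12,1]$ monotonically onto $[\frac14,1]$. It satisfies $g(\frac14)=g(1)=1$, and $g(y)>1$ for $y>1$. With $y=x^{-1}$, consider

$$\begin{aligned}&y_1=1/\varepsilon,\qquad y_2=\tfrac34y_1+3x_1-\tfrac{11}4,\\ &y_{j+1}=3y_j+\tfrac34x_j-\tfrac{11}4\qquad(2\le j\le n-2),\\ &y_n=2y_{n-1}-1.\end{aligned}$$

Again $x=y=e$ at $\varepsilon=1$, and substitution gives a system of the form (2.1). Here $M\ge0$ is strictly lower triangular and $q>0$. So $(t,s)=(0,q)$ is the only solution of the LCP.

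For $2\le j\le n-1$, the value $y_j$ is the $(j-1)$st iterate of $g$ at $1/(4\varepsilon)$, and so $y_j\ge\frac14$. Hence

$$E(M,q)=\{\varepsilon\in(0,1]:y_{n-1}>\tfrac12\}.$$

On $(0,\frac14)$ we have $y_{n-1}>1$. On $[\frac14,1]$ the function $y_{n-1}$ equals 1 at both ends and has $2^{n-2}$ monotone pieces, each with range $[\frac14,1]$. So $E(M,q)$ has $2^{n-3}+1$ components, and each contains a point where $y_{n-1}=1$.

At such a point $x_1\le1$, $x_n=1$, and all other $x_j$ are at most 4. Thus $e^Tt+4\varepsilon\le4n-2<\Gamma$ there. All but two of the components have closure in $(0,1)$, and by Lemma 2.2 each of these carries a closed loop. □

**Remark 4.1.** Theorems 4.1 and 4.2 concern exact solutions of $H(z,\varepsilon)=0$. Algorithm 3.1 of [3] keeps its iterates only in the neighborhood $\|H(z,\varepsilon)\|\le c\varepsilon$, which can be nonempty where the paths are absent. We do not claim a lower bound for its number of iterations.
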